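# MEAN AND PEAK ROLLOUT BUDGETS FOR RUN-WIDE CONSENSUS CERTIFICATION UNDER SLOW POLICY DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time reinforcement learning visits a prompt many times and labels it with the policy's most probable answer. Sequential Consensus Policy Optimization (SCPO) saves rollouts by remembering earlier visits. Its guarantees concern one visit at a time, however, and a union bound over $T$ visits multiplies the error by $T$. We determine how much of this factor is unavoidable. Answer probabilities move by at most $V$ per visit, and a procedure must certify the leader at almost every visit when it leads by $\Delta$ throughout. We take $V$ and $\Delta$ as known, work in the limit of many visits, small gap and slow drift, and measure budgets in units of $U=12V\log T/\Delta^3$. Suppose the procedure uses $aU$ rollouts per visit on average and $bU$ at most, and the policy can react to those rollouts. Then the worst-case probability of ever certifying a wrong answer can be driven to zero if $a+b>1$, and cannot if $a+b<1$. Above this threshold the optimal error is $T^{a/(a+b)-a+o(1)}$, while no union bound improves on $T^{1-a-o(1)}$. We also find the exact exponent when the policy sees rollouts with any given lag. If it never sees them, the threshold becomes $\sqrt a+\sqrt{2b}=1$. The lower bound covers every stopping rule and every form of memory, and a procedure based on rare random audits matches it.

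## 1 INTRODUCTION

Test-time reinforcement learning (TTRL; Zuo et al., 2025) trains a language model on its own majority votes. Generating the votes is expensive, so OptPO (Wang et al., 2025) stops each vote early, and SCPO (Anonymous, 2026) also carries evidence from one visit to the next. Such methods have two budgets: the mean number of rollouts per prompt, written R/P, and a cap $N_{\max}$ on any single visit. SCPO analyzes its memory under bounded policy drift, allowing the policy to depend on past rollouts.

However, a training run needs all of its labels, and SCPO's guarantees hold per visit. Its Appendix B suggests adding failure probabilities across visits. This charges for $T$ opportunities to err, although an error is possible only when the leader has lost its lead. We ask what the best run-wide error is for given mean and peak budgets, over all procedures.

The answer rests on one observation. A slowly drifting policy is unlikely to fool a careful procedure in a single attempt, so it needs many attempts. After each failure it must climb back at bounded speed, and rollouts drawn during the climb can reveal it. The mean budget controls how many attempts are needed. The cap controls how many can stay hidden.

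Two difficulties arise in making this exact. A procedure can move its rollouts to any visits it likes, in response to the data. A policy trained on those rollouts can abandon an attempt as soon as it starts to show. We handle the first with a covering argument, and the second with a policy that keeps its own likelihood ratio below a schedule.

Our contributions, all in the asymptotic regime of Section 3, are:

- We prove a lower bound on the run-wide error of every procedure in terms of its mean budget, its cap and the policy's feedback lag.
- We introduce the *Audited Consensus Gate* (ACG), which attains the exponent of this bound for every lag.
- We derive closed forms. Without lag, and when vanishing error is possible, the factor $T$ in the union bound can be replaced by $T^{\mathrm{mean}/(\mathrm{mean}+\mathrm{cap})}$, and this power is optimal.

## 2 RELATED WORK

**Sequential mode certification.** Anand Jain et al. (2022), Cordero-Encinar & Duncan (2025) and Ota et al. (2026) certify the mode of a fixed distribution. The last work includes minimax lower bounds. SCPO is the closest work to ours, and we adopt its drift model. It gives sufficient conditions for stopping but no lower bound.

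**Monitoring under drift.** The scale $V/\Delta^3$ is known. Ginart et al. (2022) obtain it, up to logarithms, as the label rate for tracking a drifting accuracy with small average risk. Triangular weights for Lipschitz signals are also classical (Sacks & Ylvisaker, 1978). *Safe Policy Selection* (2026) obtains certificates under drift by a union bound over times. Baby et al. (2026) identify the best arm at one target time. Lyu & Xu (2026) make a single selection against an adaptive opponent whose repairs persist. Their verifier uses private randomization and a capped likelihood ratio. Our policies may leave and return, and we use a capped ratio in the lower bound. We know of no earlier characterization of run-wide error in terms of both budgets.

**Rare events and audits.** Our constants are related to the detection boundary for sparse mixtures (Ingster, 1997; Donoho & Jin, 2004). We borrow the Hellinger method from that literature (Cai & Wu, 2014). Hiding activity below a detection limit is the subject of covert communication (Bash et al., 2013) and covert change detection (Ramtin et al., 2026). Adaptive Bonferroni procedures reduce multiplicity by estimating the number of true nulls (Finner & Gontscharuk, 2009). Random audits are a standard device, recently used for drift certificates by Akhauri (2026), who bounds the number of misses.

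## 3 AUDITED CONSENSUS GATE (ACG)

**Problem Setup.** A prompt with $m\ge2$ possible answers is visited $T$ times. Let $\mathcal H_r$ contain the policy's private random seed and the transcript of all visits before $r$. For $r\le1$ it contains only the seed. A *policy with lag* $D\in\{0,1,\dots,\infty\}$ is a sequence of answer distributions $\boldsymbol p^{(r)}$ such that

$$\boldsymbol p^{(r)}\text{ is }\mathcal H_{r-D}\text{-measurable},\qquad \|\boldsymbol p^{(r+1)}-\boldsymbol p^{(r)}\|_\infty\le V .$$

The case $D=0$ is the setting of SCPO's Theorem 4.6. The case $D=\infty$ is oblivious drift.

At visit $r$, a *gate* draws $n_r\le N_{\max}$ conditionally i.i.d. answers from $\boldsymbol p^{(r)}$. It may use any stopping rule, fresh coins and the whole transcript. The transcript records its rollouts, coins and decisions. The gate then certifies one answer or abstains. A certificate is *wrong* if its answer is not the unique mode of $\boldsymbol p^{(r)}$. SCPO is a gate, where exhausting the budget without acceptance counts as abstaining.

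**Performance Measures.** A policy is *stable* if one fixed answer, its *leader*, exceeds every other answer in probability by at least $\Delta$ at all but at most $K$ visits. The allowance $K\ge0$ permits a burn-in. Gates know $T,m,V,\Delta,K$ and $D$. Among policies with lag $D$, define:

- $\mathrm{Err}$: the supremum over **all** policies of the probability of at least one wrong certificate.
- $\mathrm{Miss}$: the supremum over stable policies of the expected fraction of visits at which the leader is not certified.
- $\mathrm{R/P}$: the supremum over stable policies of $\mathbb E\sum_r n_r/T$.

**Asymptotic Regime.** Put $U=12V\log T/\Delta^3$. All parameters may depend on $T$. As $T\to\infty$, we assume

$$\Delta\to0,\quad \frac V\Delta\to0,\quad U\to\infty,\quad \frac{m(K+1)\Delta}{V}=T^{o(1)},\quad \min\Big\{1,\frac{2VD}{\Delta}\Big\}\to\lambda. \tag{R}$$

An example is $\Delta=1/\log T$ and $V=\Delta^2$, with $m$, $K$ and $D$ fixed. The number $\lambda\in[0,1]$ compares the lag with the time needed to lose the lead. For constants $0<a\le b$, an *$(a,b)$-gate* is a sequence of gates with $\mathrm{Miss}\to0$ and, for large $T$, with $\mathrm{R/P}\le aU$ and $N_{\max}\le bU$.

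**Two Profiles.** Fix an ordered pair of answers $(i,i')$. Convert each rollout to a sign: $+1$ for $i$, $-1$ for $i'$, and a fair coin otherwise. The reversed pair uses the opposite sign. At visit $r$ the sign has mean $p^{(r)}_i-p^{(r)}_{i'}$. We call $\Delta$ minus this mean the *deficit* $\xi_r$. It changes by at most $w=2V$ per visit.

Let $\ell=\lfloor\Delta/w\rfloor$, $d=\min\{D,\ell-1\}$ and $x_k=kw$. For $1\le j\le\ell-d$, define

$$\boldsymbol z^{(j)}=(x_j,x_{j+1},\dots,x_\ell),\qquad \boldsymbol y^{(j)}=(x_j,\dots,x_{j+d},\,x_{j+d-1},\dots,x_1). \tag{1}$$

A policy at deficit $x_j$ follows $\boldsymbol z^{(j)}$ to erase the lead as fast as possible. If it abandons the attempt after this visit, the lag forces it to follow $\boldsymbol y^{(j)}$. ACG fixes one $j$. Write $\boldsymbol z,\boldsymbol y$ for the two profiles, $L',L$ for their lengths, and $|\cdot|$ for the Euclidean norm. The other parameters are integers $n\le N$ and constants $h\ge1$ and $\eta\in(0,1)$.

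**Random Audits.** At each visit $u$, with probability $\theta=1/(L\log T)$, ACG opens an audit covering visits $u,\dots,u+L-1$. A visit receives $N$ rollouts if some audit covers it, and $n$ otherwise. Let $\widetilde\xi_r$ be $\Delta$ minus the average of the $N$ signs. When the audit ends, answer $i$ receives a strike if, for some rival $i'$,

$$\sum_{k=1}^{L}y_k\,\widetilde\xi_{u+k-1}\ge h|\boldsymbol y|^2. \tag{2}$$

An answer with more than $KL$ strikes is permanently *retired*.

**Certification Rule.** Let $\widehat\xi_r$ be $\Delta$ minus the average of the first $n$ signs. At visit $t\ge L'$, ACG certifies an unretired answer $i$ if, for every rival $i'$,

$$\sum_{k=1}^{L'}z_k\,\widehat\xi_{t-L'+k}\le\eta|\boldsymbol z|^2. \tag{3}$$

At most one answer passes, because the left sides for $(i,i')$ and $(i',i)$ sum to $2\Delta\sum_kz_k\ge2|\boldsymbol z|^2$. If no answer is certified, ACG abstains.

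## 4 THEORETICAL ANALYSIS

Section 4.1 bounds the error of every gate from below. Section 4.2 shows that ACG attains the bound. Section 4.3 evaluates it and compares it with the union bound. All three use

$$A(v)=1-v^3,\qquad B(v)=2(v+\lambda)^3-v^3,$$

$$E_\lambda(a,b)=\max_{0\le v\le1-\lambda}\Big\{aA(v)-\big[1-\sqrt{bB(v)}\,\big]_+^2\Big\}. \tag{4}$$

Here $A$ and $B$ are the information carried by the two profiles in (1), relative to a full descent.

### 4.1 A lower bound for every gate

**Theorem 4.1 (Run-wide lower bound).** *Assume* (R). *Let $c\ge0$ and $c>E_\lambda(a,b)$. Then every $(a,b)$-gate satisfies*

$$\liminf_{T\to\infty}\,T^{c}\,\mathrm{Err}>0 .$$

*In particular, the error cannot vanish if $E_\lambda(a,b)<0$.*

*Remark* 4.2. The proof uses only two answers, and the wrongly certified answer is strictly less probable than its rival. The requirements on R/P and Miss are needed only for the constant policy with gap $\Delta$. The hard policy produces nearly the same transcript law as that constant policy. See Appendix B.

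### 4.2 A matching guarantee from audits

**Theorem 4.3 (Optimality of ACG).** *Assume* (R) *and let $0\le c<E_\lambda(a,b)$. With suitable parameters, ACG is an $(a,b)$-gate and*

$$T^c\,\mathrm{Err}\to0 .$$

*Its expected number of rollouts per visit is at most $aU$ under every policy, stable or not.*

*Remark* 4.4. The two terms in (4) correspond to the two tests. An attempt that reaches deficit $x_j$, with $j\approx v\ell$, passes (3) with probability about $T^{-aA(v)}$. It earns a strike with probability about $T^{-[1-\sqrt{bB(v)}]_+^2}$. The error is the ratio of these probabilities. See Appendix C.

### 4.3 Closed forms and the union bound

**Corollary 4.5 (Immediate feedback and no feedback).** *Assume* (R), *and consider the best error attainable by $(a,b)$-gates.*

*(i) Let $\lambda=0$, which includes $D=0$. The error cannot vanish if $a+b<1$. If $a+b>1$, its optimal exponent is given by*

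$$\mathrm{Err}=T^{\,a/(a+b)-a+o(1)}.$$

*(ii) Let $\lambda=1$, which includes $D=\infty$. The error cannot vanish if $\sqrt a+\sqrt{2b}<1$. If $\sqrt a+\sqrt{2b}>1$, its optimal exponent is given by*

$$\mathrm{Err}=T^{\,[1-\sqrt{2b}]_+^2-a+o(1)}.$$

The next statement is a benchmark. It shows that sharper per-visit bounds alone could not produce these exponents.

**Proposition 4.6 (Limit of union bounds).** *Assume* (R). *For an $(a,b)$-gate, let $\delta_t$ be the supremum over oblivious policies of the probability of a wrong certificate at visit $t$. Then $\sum_t\delta_t\ge T^{1-a-o(1)}$.*

*Remark* 4.7. The common factor $T^{-a}$ equals $\exp(-\bar n\Delta^3/(12V))$ for the mean budget $\bar n=aU$. A union bound multiplies it by $T$. With immediate feedback the optimal multiplier is $T^{a/(a+b)}$, which is $\sqrt T$ for a fixed budget and decreases as the cap grows. Without feedback the multiplier is $T^{o(1)}$ once $b\ge1/2$. See Appendix D.

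## 5 CONSEQUENCES FOR ROLLOUT BUDGETS

The statements in this section follow from the theorems under (R). We report no experiments.

**Mean versus Peak.** Table 1 lists the thresholds for vanishing error. With immediate feedback, one rollout removed from the mean must be replaced by one rollout added to the cap, to first order. With a cap of $U$, any fixed fraction of $U$ suffices as the mean.

Table 1: Threshold budgets in units of $U=12V\log T/\Delta^3$, with $a\le b$. The first row is a necessary condition. The other two are sharp.

| Guarantee | Boundary | Fixed budget ($a=b$) | Cap as $a\to0$ |
|---|---|---|---|
| Union bound | $a=1$ | $1$ | impossible |
| Optimal, immediate feedback | $a+b=1$ | $1/2$ | $1$ |
| Optimal, no feedback | $\sqrt a+\sqrt{2b}=1$ | $3-2\sqrt2$ | $1/2$ |

**Distance from SCPO's Certificate.** SCPO's memory mass $M_r$ is smaller than its check time $t$. At gap $\Delta$, its condition (15) therefore implies $2t\Delta>\sqrt{2t\log(1/\delta)}$. A per-visit level $\delta\le1/T$ then requires $t>\log T/(2\Delta^2)=U\Delta/(24V)$. This exceeds the optimal budgets by an unbounded factor. The comparison concerns SCPO's sufficient condition and not its realized stopping times.

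**Stale Updates.** A lag of $o(\Delta/V)$ visits leaves the exponent unchanged. A lag of $\Delta/(2V)$ visits is as good as removing feedback altogether.

**Many Prompts.** With $T^c$ prompts, $c>0$, ACG makes no error on any prompt with probability tending to one if $E_\lambda>c$. Suppose instead that $E_\lambda<c$, that an $(a,b)$-gate runs independently on each prompt, and that the prompts may drift independently. Independent copies of the hard policy then cause an error with probability tending to one.

## 6 LIMITATIONS AND CONCLUSION

We have found the optimal run-wide error exponent for consensus certification as a function of the mean budget, the cap and the feedback lag. In the limit (R), the result gives the exact room for improvement in SCPO's drift model.

The result is asymptotic and does not predict constants for runs of a few dozen epochs. It assumes known $V$ and $\Delta$, and it leaves the boundary $E_\lambda=0$ undecided. The hard policies satisfy SCPO's drift assumption, but we do not claim that GRPO produces them. ACG is required to keep certifying only while one leader is stable. Finally, a certified mode may still be an incorrect answer.

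---

The appendices contain all proofs:

- Appendix A collects elementary estimates.
- Appendix B proves the lower bound.
- Appendix C analyzes ACG.
- Appendix D derives the closed forms and the union-bound benchmark.

Throughout, (R) holds and $T$ is sufficiently large.

## A ELEMENTARY ESTIMATES

**Lemma A.1 (Profile norms).** *Define the profiles in* (1) *using either $\ell=\lfloor\Delta/w\rfloor$ or $\ell=\lfloor\Delta/w\rfloor+1$. Put $v_j=\min\{j/\ell,1-\lambda\}$. Uniformly in $1\le j\le\ell-d$,*

$$\tfrac12U|\boldsymbol z^{(j)}|^2=(A(v_j)+o(1))\log T,\qquad \tfrac12U|\boldsymbol y^{(j)}|^2=(B(v_j)+o(1))\log T .$$

*Proof.* Use $\sum_{k\le q}k^2=q^3/3+O(\ell^2)$ for $q\le\ell$. By (R), we have $\ell\to\infty$, $d/\ell\to\lambda$ and $w^2\ell^3/6\sim\Delta^3/(12V)$. □

**Lemma A.2 (Likelihood ratio of one sign).** *Let $|g|,|g'|\le\bar g<1$, $x=|g-g'|$ and $\sigma=(1-\bar g)^{-2}$. Let $Y\in\{\pm1\}$ have mean $g$, and put $\Lambda=(1+g'Y)/(1+gY)$. For $s\in[1,2]$,*

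$$-\mathbb E\log\Lambda\le\frac{\sigma x^2}2,\qquad \mathbb E\log^2\Lambda\le\sigma x^2,\qquad 1\le\mathbb E\Lambda^s\le e^{s(s-1)\sigma x^2/2}.$$

*Proof.* We have $\mathbb E\Lambda=1$ and

$$\frac{|\Lambda-1|}{\min\{1,\Lambda\}}=\frac{x}{\min\{1+gY,\,1+g'Y\}}\le\sqrt\sigma\,x.$$

Taylor's theorem at $1$ therefore gives $|\log\Lambda|\le\sqrt\sigma x$ and

$$-\log\Lambda\le1-\Lambda+\frac{\sigma x^2}2,\qquad \Lambda^s\le1+s(\Lambda-1)+\frac{s(s-1)\sigma x^2}2 .$$

Take expectations. The bound $\mathbb E\Lambda^s\ge1$ is Jensen's inequality. □

**Weighted deviations.** Suppose that $n$ signs are used from each of several consecutive visits starting at $u$, with deterministic weights $\boldsymbol z$. The sum $\sum_kz_k(\widehat\xi_{u+k-1}-\xi_{u+k-1})$ is a martingale sum. Visit $u+k-1$ contributes $n$ increments, each of conditional range $2z_k/n$. The Azuma–Hoeffding inequality gives, for $q>0$ and either sign,

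$$\mathbb P\Big(\pm\sum_kz_k(\widehat\xi_{u+k-1}-\xi_{u+k-1})\ge q|\boldsymbol z|^2\ \Big|\ \mathcal H_u\Big)\le e^{-nq^2|\boldsymbol z|^2/2}. \tag{5}$$

Conditional on an audit opening at $u$, the same bound holds with $N,\boldsymbol y,\widetilde\xi$ in place of $n,\boldsymbol z,\widehat\xi$.

## B THE LOWER BOUND

Fix an $(a,b)$-gate and $c\ge0$ with $c>E_\lambda(a,b)$. By continuity, there is $\kappa>0$ such that $a'=(1+\kappa)a$ and $b'=(1+\kappa)b$ satisfy $c>E_\lambda(a',b')$.

In this appendix, take $\ell=\lfloor\Delta/w\rfloor+1$, so that $\Delta<x_\ell\le2\Delta$. Define $d$ and the profiles using this $\ell$. Put

$$J=\ell-d,\quad \nu=a'U,\quad N=b'U,\quad \sigma=(1-\Delta)^{-2},\quad I_j=\frac{\sigma|\boldsymbol z^{(j)}|^2}2,\quad \rho=(\log T)^{2/3}+\log\ell .$$

Then $\sigma\to1$, $\rho=o(\log T)$ and $N_{\max}\le N$.

All policies below use two answers, $\pm1$. At deficit $x$, answer $+1$ has probability $(1+\Delta-x)/2$. Let $P$ be the transcript law under the constant policy with deficit zero. This policy is stable. The gate's coins and decisions have the same conditional laws under every policy, so they cancel from likelihood ratios.

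### B.1 Many visits are exposed

For $t\ge\ell$ and $k\le\ell$, let $\Lambda_{t,k}$ be the likelihood ratio of the answers drawn at visit $t-\ell+k$, for deficit $x_k$ against deficit zero. Call $t$ *exposed* if the gate certifies $+1$ at $t$ and

$$\prod_{k=j}^{\ell}\Lambda_{t,k}\ge e^{-\nu I_j-\rho}\qquad\text{for all }1\le j\le J. \tag{6}$$

**Lemma B.1.** *Under $P$, the expected number of exposed visits is at least $\big(\frac\kappa{1+\kappa}-o(1)\big)T$.*

*Proof.* **Find visits with little recent sampling.** Call $t$ *light* if every interval of visits ending at $t$ has at most $\nu$ rollouts per visit on average. We use the discrete form of Riesz's rising sun argument. Take the last visit that is not light and an interval ending there with average above $\nu$. Repeat to the left of that interval. The resulting intervals are disjoint, cover all visits that are not light, and have total length at most $\sum_rn_r/\nu$. Hence the expected number of light visits is at least $T(1-a/a')=T\kappa/(1+\kappa)$.

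The weights $x_k^2$ increase in $k$. For a light $t\ge\ell$, summation by parts therefore gives

$$\sum_{k=j}^{\ell}\frac{\sigma x_k^2}{2}\,n_{t-\ell+k}\le\nu I_j\qquad\text{for all }j\le J. \tag{7}$$

**Control the fluctuations.** Let $\mu_k\le\sigma x_k^2/2$ be the expected negative log-likelihood ratio of one answer at position $k$. The process

$$X_j=\sum_{k\le j}\big(\log\Lambda_{t,k}+\mu_kn_{t-\ell+k}\big),\qquad X_0=0,$$

is a $P$-martingale, because each $n_r$ is a bounded stopping time. Lemma A.2 gives $\mathbb EX_\ell^2\le2NI_1=O(\log T)$. By Kolmogorov's maximal inequality,

$$P\big(\max_j|X_j|>\rho/2\big)\le8NI_1/\rho^2\to0,$$

uniformly in $t$. Outside this event, (7) implies (6). Finally, the gate fails to certify $+1$ at only $o(T)$ visits in expectation, and $\ell=o(T)$. □

### B.2 The hard policy

Define a schedule of caps

$$\varepsilon_j=T^{-1-c}e^{\nu I_j+2\rho},\qquad 1\le j\le J.$$

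Taking $v=0$ in (4) shows that $c>a'-1$. Thus $\varepsilon_1=T^{a'-1-c+o(1)}\to0$.

The policy works in disjoint blocks, whose alignment is chosen in Section B.4. The block with *bottom* $t$ consists of visits $t-\ell+k$ for positions $k=1,\dots,2\ell$. Write $\Lambda_k=\Lambda_{t,k}$ and define functions of the transcript by

$$W_1=\varepsilon_1,\qquad W_{j+1}=\min\{W_j\Lambda_j,\ \varepsilon_{j+1}\}\quad(j<J),\qquad W_{J+1}=0. \tag{8}$$

In each block the policy acts as follows, using fresh private coins.

1. With probability $\varepsilon_1$ it starts an attempt. Otherwise its deficit is zero throughout the block.
2. After position $j\le J$, a running attempt is renewed with probability $W_{j+1}/(W_j\Lambda_j)$. Otherwise it *ends at $j$*.
3. An attempt that ends at $j$ has deficits $x_1,\dots,x_{j-1}$, followed by $\boldsymbol y^{(j)}$, followed by zeros.

Outside the blocks the deficit is zero. An attempt that ends at $J$ is *complete*. It has deficit $x_\ell>\Delta$ at the bottom, where certifying $+1$ is wrong.

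Consecutive deficits differ by at most $w$, so the drift bound holds. The deficit at position $k$ depends only on the starting coin and on renewals at positions at most $k-d-1$. The policy thus has lag $D$ if $d=D$. Otherwise $J=1$, and the policy ignores the transcript. Let $Q$ be the joint law of the transcript and the policy's coins.

**Densities.** Condition on everything before a block. By induction on $j$, the event that an attempt is running at position $j$ has density $W_j$ with respect to the $P$-law of the earlier positions. Hence the event that it ends at $j$ has density

$$F_j=(W_j\Lambda_j-W_{j+1})R_j\le\varepsilon_j\Lambda_jR_j$$

with respect to the $P$-law of the whole block. Here $R_j$ is the likelihood ratio of the positions after $j$ under the deficits in step 3. The block's transcript has density $F=1-\varepsilon_1+\sum_{j\le J}F_j$.

### B.3 The attempts are undetectable

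**Lemma B.2.** *Let $G(v)=\min_{1\le s\le2}\{a'A(v)-1+1/s+(s-1)b'B(v)\}$. Then $\max_{0\le v\le1-\lambda}G(v)<c$.*

*Proof.* If $b'B(v)\ge1/4$, the minimum is attained at $s=\max\{1,(b'B(v))^{-1/2}\}$. It equals the objective in (4) for $(a',b')$, so it is less than $c$.

If $b'B(v)<1/4$, the minimum is attained at $s=2$ and equals $a'A(v)+b'B(v)-1/2$. This expression is nondecreasing in $v$, since its derivative is $6b'(v+\lambda)^2-3(a'+b')v^2\ge0$. Increase $v$ until $b'B(v)=1/4$ or $v=1-\lambda$. If $b'B(v)=1/4$, the preceding paragraph applies. Otherwise $A(1-\lambda)\le B(1-\lambda)$ bounds the expression by $2b'B(1-\lambda)-1/2<0\le c$.

The function $G$ is continuous, so its maximum is attained. □

**Lemma B.3.** *For any alignment of the blocks, the total variation distance between the transcript laws under $P$ and $Q$ tends to zero.*

*Proof.* **Bound each type of attempt.** Consider one visit with at most $N$ draws. Its likelihood ratio to the power $s$, divided by the one-draw moment to the power $n_r$, has mean one by optional stopping. The one-draw moment is at least one. Applying Lemma A.2 visit by visit gives

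$$\mathbb E_P\big[(\Lambda_jR_j)^s\mid\text{past}\big]\le\exp\big\{s(s-1)\sigma N|\boldsymbol y^{(j)}|^2/2\big\}.$$

Let $s_j$ attain the minimum in $G(v_j)$, and put $\gamma=c-\max G>0$. Lemma A.1 yields, uniformly in $j$ and in the past,

$$\mathbb E_P[F_j^{s_j}\mid\text{past}]\le T^{s_j(-1-c+a'A(v_j)+(s_j-1)b'B(v_j))+o(1)}=T^{-1-s_j(c-G(v_j))+o(1)}\le T^{-1-\gamma+o(1)}.$$

The same bound holds for $\varepsilon_1^{s_1}$, since the moment factor is at least one.

**Combine the types.** Put $\phi(x)=\min\{x,x^2\}$ for $x\ge0$. This function is increasing. It satisfies $\phi(Cx)\le C^2\phi(x)$ for $C\ge1$, and $\phi(x)\le x^s$ for $s\in[1,2]$. Moreover,

$$(\sqrt F-1)^2\le\phi(|F-1|),\qquad |F-1|\le(\ell+1)\max\{\varepsilon_1,F_1,\dots,F_J\}.$$

Since $\ell=T^{o(1)}$, there is a deterministic $H=T^{-1-\gamma+o(1)}$ with

$$\mathbb E_P[(\sqrt F-1)^2\mid\text{past}]\le(\ell+1)^2\Big(\varepsilon_1^{s_1}+\sum_{j}\mathbb E_P[F_j^{s_j}\mid\text{past}]\Big)\le H.$$

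**Combine the blocks.** As $F$ has conditional mean one, $\mathbb E_P[\sqrt F\mid\text{past}]\ge1-H/2$. There are at most $T$ blocks. By iterated conditioning, the Hellinger affinity of the two transcript laws is at least $(1-H/2)^T\ge1-TH/2$. Their total variation distance is therefore at most $\sqrt{TH}\to0$. □

### B.4 Some attempt succeeds

*Proof of Theorem 4.1.* **Choose the alignment.** For a potential bottom $t$, let $F'_t$ be the density of the first $\ell$ positions of its block. This is a function of the transcript through visit $t$. It is at least $1-\varepsilon_1$ and has $P$-mean one, so Markov's inequality gives $P(F'_t>2)\le\varepsilon_1$. Call $t$ *good* if it is exposed and $F'_t\le2$.

Put $f=\kappa/(2+2\kappa)$. By Lemma B.1, the expected number of good $t\in[\ell,T-\ell]$ is at least $fT$. Some residue class modulo $2\ell$ thus contains at least $fT/(2\ell)$ of them in expectation. Use the members of this class in $[\ell,T-\ell]$ as the bottoms.

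Let $C\le T/(2\ell)$ count the good bottoms, and put $M=fT/(4\ell)$. Then $P(C\ge M)\ge f/2$. Lemma B.3 gives $Q(C\ge M)\ge f/4$.

**Bound the posterior at a good bottom.** Condition on the transcript through a good bottom $t$ and on the policy's coins in earlier blocks. Unrolling (8) gives $W_J=\min_{j\le J}\varepsilon_j\prod_{k=j}^{J-1}\Lambda_k$. By Bayes' rule and (6), the conditional $Q$-probability that this block has a complete attempt is

$$\frac{W_J\prod_{k=J}^{\ell}\Lambda_k}{F'_t}\ \ge\ \frac12\min_{j\le J}\varepsilon_j\prod_{k=j}^{\ell}\Lambda_k\ \ge\ \frac12T^{-1-c}e^{\rho}=:\pi .$$

**Sum over the first success.** Say that a block *succeeds* if its bottom is good and it has a complete attempt. Every success is a wrong certificate. Let $q$ be the $Q$-probability of at least one success. Decomposing by the first success gives

$$q\ge\pi\sum_{\text{bottoms }t}Q(t\text{ good, no earlier success})\ge\pi M\,Q(C\ge M,\text{ no success})\ge\pi M\Big(\frac f4-q\Big).$$

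Now $\pi M=fT^{-c}e^{(\log T)^{2/3}}/8\ge T^{-c}$. Therefore

$$\mathrm{Err}\ge q\ge\frac f4\cdot\frac{\pi M}{1+\pi M}\ge\frac f8\,T^{-c}. \qquad\square$$

## C ANALYSIS OF ACG

*Proof of Theorem 4.3.* Here $\ell=\lfloor\Delta/w\rfloor$, as in Section 3.

**Choose the parameters.** By continuity, there is $v\in[0,1-\lambda]$ with $B(v)>0$ at which the objective in (4) exceeds $c$. Put $\mathsf Y=bB(v)$. Choose $h$ slightly above $\max\{1,\mathsf Y^{-1/2}\}$, $a_0$ slightly below $a$, and $\eta>0$ small. With $\mathsf Z=a_0A(v)>0$, these choices ensure

$$h^2\mathsf Y>1,\qquad (1-\eta)^2\mathsf Z-(h+\eta-1)^2\mathsf Y>c. \tag{9}$$

Set $n=\lfloor a_0U\rfloor$ and $N=\lfloor bU\rfloor$. Let $j$ be an integer in $[1,\ell-d]$ closest to $v\ell$. By Lemma A.1 and $U\to\infty$,

$$n|\boldsymbol z|^2/2\sim\mathsf Z\log T,\qquad N|\boldsymbol y|^2/2\sim\mathsf Y\log T.$$

The quantities $m$, $K+1$, $L$, $L'$ and $1/\theta$ are all $T^{o(1)}$.

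**Count the rollouts.** A visit is audited with probability at most $\theta L=1/\log T$. Its expected cost is thus at most $n+N/\log T\le aU$, under any policy.

**Bound the misses.** Consider a stable policy. Outside its exceptional visits, the leader has nonpositive deficit against every rival. An audit containing no exceptional visit can therefore strike the leader only through a deviation in (5) with $q=h$. The probability that any such deviation occurs is at most

$$mTe^{-Nh^2|\boldsymbol y|^2/2}=T^{1-h^2\mathsf Y+o(1)}\to0.$$

At most $KL$ audits contain an exceptional visit. Outside the event just bounded, the leader is never retired.

At most $(K+1)L'=o(T)$ visits either precede $L'$ or have an exceptional visit in their certification window. At any other visit, the leader can fail (3) only through a deviation in (5) with $q=\eta$. This has probability at most $me^{-n\eta^2|\boldsymbol z|^2/2}\to0$. Hence $\mathrm{Miss}\to0$.

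**Identify the triggers.** Now consider any policy with lag $D$, and fix a pair $(i,i')$. For the analysis, freeze the policy after visit $T$ and let the gate continue. Call $u\le T$ a *trigger* if $\xi_{u+d}\ge x_{j+d}$. This event belongs to $\mathcal H_u$, because $d\le D$. The drift bound has two consequences.

(a) If $u$ is a trigger, then $\xi_{u+k-1}\ge x_{j+d}-|k-1-d|w=y_k$ for all $k\le L$.

(b) Suppose that $p_i^{(t)}\le p_{i'}^{(t)}$ and $u=t-L'+1\ge1$. Then $\xi_{u+k-1}\ge\Delta-(L'-k)w\ge z_k$ for all $k\le L'$. Taking $k=d+1\le L'$ shows that $u$ is a trigger.

Let $S_u\in\mathcal H_u$ be the event that $u$ is a trigger and $i$ has not been retired before visit $u$.

Suppose that $i$ is certified at $t$ while $p_i^{(t)}\le p_{i'}^{(t)}$, and put $u=t-L'+1$. By (b) and (3), the event $S_u$ occurs and

$$\sum_kz_k(\xi_{u+k-1}-\widehat\xi_{u+k-1})\ge(1-\eta)|\boldsymbol z|^2.$$

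By (5), the probability that this ever happens is at most

$$\beta\sum_{u\le T}\mathbb P(S_u),\qquad \beta=e^{-n(1-\eta)^2|\boldsymbol z|^2/2}=T^{-(1-\eta)^2\mathsf Z+o(1)}. \tag{10}$$

**Show that triggers earn strikes.** Condition on $\mathcal H_u$, on $S_u$, and on an audit opening at $u$. By (a), each sign in the audit's $k$-th visit has conditional mean at most $\Delta-y_k$, given all earlier observations. The event (2) is decreasing in every sign. By backward induction over the signs, its probability is at least its probability $\alpha$ under the law $Q_0$ of independent signs with means $\Delta-y_k$.

Let $Q_1$ be the law of independent signs with means $\Delta-(h+\eta)y_k$. By (5), the $Q_1$-probability $\alpha_1$ of (2) is at least $1-e^{-N\eta^2|\boldsymbol y|^2/2}$, which tends to one. Lemma A.2, with $\bar g=(h+\eta)\Delta\to0$, gives

$$\mathrm{KL}(Q_1\|Q_0)\le\big((h+\eta-1)^2\mathsf Y+o(1)\big)\log T.$$

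The data-processing inequality gives $\mathrm{KL}(Q_1\|Q_0)\ge\alpha_1\log(1/\alpha)-\log2$. Therefore

$$\alpha\ge T^{-(h+\eta-1)^2\mathsf Y-o(1)}. \tag{11}$$

**Count the triggers before retirement.** Let $C_u$ be the event that an audit opens at $u$ and satisfies (2) for the pair $(i,i')$. The audit coin is independent of $\mathcal H_u$, so $\mathbb P(S_u\cap C_u)\ge\theta\alpha\,\mathbb P(S_u)$.

On every outcome, at most $(K+1)L$ of the events $S_u\cap C_u$ occur. To see this, let $u^\star$ be the last index for which one occurs. Audits opened by visit $u^\star-L$ ended before visit $u^\star$, and they gave at most $KL$ strikes because $i$ was not yet retired. Only $L$ other indices are at most $u^\star$. Hence

$$\sum_{u\le T}\mathbb P(S_u)\le\frac{(K+1)L}{\theta\alpha}.$$

Every wrong certificate for $i$ has some rival $i'$ with $p_i^{(t)}\le p_{i'}^{(t)}$. Summing (10) over pairs and applying (11) gives

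$$\mathrm{Err}\le\frac{m^2(K+1)L}{\theta}\cdot\frac\beta\alpha\le T^{-(1-\eta)^2\mathsf Z+(h+\eta-1)^2\mathsf Y+o(1)}.$$

By (9), this is $o(T^{-c})$. □

## D CLOSED FORMS AND THE UNION BOUND

*Proof of Corollary 4.5.* Let $\lambda=0$ and put $q=\sqrt{bv^3}\in[0,\sqrt b]$. The objective in (4) becomes

$$a-\frac ab\,q^2-[1-q]_+^2 .$$

Over all $q\ge0$, its maximum is $a-a/(a+b)$, attained at $q=b/(a+b)$. If $a+b<1$, this maximum is negative, so $E_0(a,b)<0$. If $a+b>1$, then $\sqrt b\le a+b$, so the maximizer lies in $[0,\sqrt b]$. In that case $E_0(a,b)=a-a/(a+b)>0$.

For $\lambda=1$, only $v=0$ is allowed, and $E_1(a,b)=a-[1-\sqrt{2b}]_+^2$. This has the sign of $\sqrt a+\sqrt{2b}-1$.

Now apply Theorems 4.1 and 4.3. When $E_\lambda>0$, letting $c$ approach $E_\lambda$ sufficiently slowly with $T$ gives the $o(1)$ form. □

*Proof of Proposition 4.6.* Lemma B.1 holds for every fixed $\kappa>0$ and does not involve $c$. For $t\ge\ell$, consider the deterministic policy whose deficit is zero through visit $t-\ell$, equals $x_k$ at visit $t-\ell+k$ for $k\le\ell$, and stays constant afterwards. Under this policy, certifying $+1$ at $t$ is wrong. A change of measure and (6) give

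$$\delta_t\ge\mathbb E_P\Big[\mathbf 1\{t\text{ exposed}\}\prod_{k=1}^\ell\Lambda_{t,k}\Big]\ge e^{-\nu I_1-\rho}\,P(t\text{ exposed}).$$

Summing over $t$ and using Lemmas A.1 and B.1 gives $\sum_t\delta_t\ge T^{1-(1+\kappa)a-o(1)}$. Since $\kappa>0$ is arbitrary, the claim follows. □
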